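\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Capture in Busemann Spaces Can Require Arbitrarily Many Pursuers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the turn-based pursuit-evasion game with unit steps, Beveridge and Cai proved that one pursuer can become colocated with the evader in any compact CAT(0) space. For capture within a positive radius, it is known that CAT(0) can be weakened to nonpositive curvature in the sense of Busemann. We show that for colocation it cannot, even with extra pursuers: for every $k$, there is a compact three-dimensional Busemann space of diameter less than $3$ in which the evader escapes $k$ pursuers forever. We then determine how far the one-pursuer theorem extends among finite-dimensional normed spaces that are smooth and strictly convex. One pursuer wins in every ball of such a space if and only if the space has a monotone basis. In dimension $n\ge 3$, a team of $n-1$ pursuers wins in every ball, and for an open dense set of these norms, $n-2$ pursuers lose in all large balls.
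\end{abstract}

\section{Introduction}

Pursuers $p_1,\dots,p_k$ chase an evader $e$ in a compact geodesic space $(\D,d)$, and everyone sees all positions. The pursuers pick their starting points first, and the evader picks his second. In each turn, every pursuer moves a distance of at most $1$. If one of them lands on the evader, she \emph{captures} him and the pursuers win. Otherwise, the evader moves a distance of at most $1$. He \emph{escapes} if he has a strategy that avoids capture forever.

Alexander, Bishop and Ghrist \cite{ABG} showed that in a compact CAT(0) space, one pursuer can come within any prescribed distance $\epsilon>0$ of the evader. Their theorem has been strengthened in two directions. Beveridge and Cai \cite[Theorem 1.1]{BC} improved the conclusion: the pursuer can achieve distance $0$, and does so within $\diam(\D)^2$ turns. Yufereva \cite{Yuf} and Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} weakened the hypothesis: one pursuer comes within $\epsilon$ in a class that includes all compact \emph{Busemann spaces}, where the distance between any two geodesics is a convex function.

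Our main result shows that these improvements cannot be combined. Enlarging the team does not help, even when the dimension and the diameter are bounded.

\begin{theorem}\label{thm:main}
Let $n=3$, or let $n\ge 15$ be odd. For every $k$, there is a compact $n$-dimensional space $\D$ with a CAT(0) metric $d_0$ and a Busemann metric $d$ such that
\begin{enumerate}
\item[(a)] the two metrics have the same geodesics, and $d_0\le d\le \sqrt{1+4/(n+1)}\;d_0$;
\item[(b)] the evader escapes $k$ pursuers in $(\D,d)$.
\end{enumerate}
When $n=3$, the diameter of $(\D,d)$ is less than $3$.
\end{theorem}

One pursuer wins in $(\D,d_0)$ by \cite{BC}. So a change of metric by a factor of $1+\epsilon$ can raise the number of pursuers from one to more than any given $k$, in a dimension that depends only on $\epsilon$.

The spaces in Theorem \ref{thm:main} branch heavily. The simplest Busemann spaces without branching are the balls of strictly convex normed spaces. For smooth norms, we find the exact limit of the one-pursuer theorem. Recall that a basis $b_1,\dots,b_n$ is \emph{monotone} when each projection $\sum_{i\le n}x_ib_i\mapsto\sum_{i\le j}x_ib_i$ has norm at most $1$.

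\begin{theorem}\label{thm:basis}
Let $X$ be a finite-dimensional normed space that is smooth and strictly convex. If $X$ has a monotone basis, then one pursuer wins in every ball of $X$. Otherwise, the evader escapes one pursuer in every sufficiently large ball.
\end{theorem}

For example, one pursuer wins in every ball of $\ell_p^n$ for $1<p<\infty$. A typical norm behaves very differently. Below, norms on $\R^n$ carry the topology of uniform convergence on bounded sets.

\begin{theorem}\label{thm:generic}
Let $n\ge3$. For every smooth and strictly convex norm on $\R^n$, a team of $n-1$ pursuers wins in every ball. For an open dense subset of these norms, the evader escapes $n-2$ pursuers in every sufficiently large ball.
\end{theorem}

In particular, an arbitrarily small perturbation of the Euclidean norm raises the number of pursuers needed in large balls from $1$ to exactly $n-1$. Smoothness cannot be dropped from either of these two theorems: without it, exponentially many pursuers may be needed (Proposition \ref{prop:corners}). Our pursuer strategies come from a compactness argument. It bounds the capture time in each ball, but gives no explicit estimate.

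\subsection{Related Work}

In Rado's continuous-time Lion and Man game, the man avoids colocation in a disc by Besicovitch's strategy of ever shorter perpendicular runs \cite{Lit}. Croft \cite{Cro} showed that $n$ pursuers are necessary and sufficient in a Euclidean $n$-ball. With a fixed step length, perpendicular steps carry the evader outward too quickly, and one pursuer wins by the strategy analyzed by Sgall \cite{Sga}. This is the strategy that Beveridge and Cai carry over to CAT(0) spaces. Our evader in Theorems \ref{thm:basis} and \ref{thm:generic} also takes perpendicular steps. The difference is that in a typical normed space, the directions perpendicular to a given one do not lie in a hyperplane, so he can use them to steer.

Mohar \cite{Moh} introduced a variant in which the evader prescribes the step lengths. For that game, Ir\v{s}i\v{c}, Mohar and Wesolek \cite{IMW} proved that colocation requires $n$ pursuers in a Euclidean $n$-ball, and infinitely many in the ball of Hilbert space, although one pursuer can come arbitrarily close. Their lower bound for the $n$-ball needs shrinking steps. Georgakopoulos \cite{Geo} built metrics on the $3$-sphere in which many pursuers cannot even come close, which is impossible in a compact Busemann space. He asked whether a space must be infinite-dimensional if finitely many pursuers can come arbitrarily close but no finite team can capture \cite[Problem 6.3]{Geo}. Theorem \ref{thm:main} yields a negative answer (Corollary \ref{cor:wedge}).

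We borrow several tools. The space in Theorem \ref{thm:main} is a ball in the cone over a spherical building. Lemmas \ref{lem:retract} and \ref{lem:metric} are standard retraction arguments from building theory \cite{AB}, included for completeness; see \cite{HHP} for related Busemann metrics on cell complexes. The evader's counting argument resembles the minimum degree bound of Aigner and Fromme \cite{AF}. Adding spikes to a ball to make it hard to cover by its translates is an idea of Nasz\'odi \cite{Nas}. Finally, finite-dimensional spaces without a monotone basis go back to Bohnenblust \cite{Boh}. We know of no earlier connection between monotone bases and pursuit.

\subsection{Preliminaries}

A pursuer at $p$ \emph{covers} a point $x$ when $d(p,x)\le1$. The evader escapes if he can start at an uncovered point and move to an uncovered point in every turn.

We use the following standard criteria. A uniquely geodesic space is Busemann if and only if, for all $x,y,z$, the midpoints of $[x,y]$ and $[x,z]$ are at distance at most $d(y,z)/2$ \cite[Chapter 8]{Pap}. It is CAT(0) if and only if the midpoint $w$ of $[x,y]$ always satisfies
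\begin{equation}\label{eq:cn}
d(z,w)^2\le \tfrac12 d(z,x)^2+\tfrac12 d(z,y)^2-\tfrac14 d(x,y)^2,
\end{equation}
see \cite[II.1.9]{BH}. Balls in these spaces are convex.

Balls of normed spaces are closed and centered at the origin. A norm is \emph{strictly convex} if its unit sphere contains no segment. It is \emph{smooth} if each $x\neq0$ has a unique functional $f_x$ of norm $1$ with $f_x(x)=\|x\|$. In that case, $f_x$ is the derivative of the norm at $x$, and it depends continuously on $x$. When the norm has both properties and $v$ is a unit vector,
\begin{equation}\label{eq:strict}
f_v(y)<1\quad\text{whenever } \|y\|\le1 \text{ and } y\ne v.
\end{equation}
The map $v\mapsto f_v$ is then a homeomorphism onto the dual unit sphere. The dual norm is also smooth and strictly convex, and its derivative at $f_v$ is $v$.

We finish with a norm for which certain unit steps are hard to cover. Throughout, $|\cdot|$ denotes a Euclidean norm.

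\begin{lemma}\label{lem:spike}
Let $m\ge1$ and $\tau=\sqrt{2/(m+1)}$. Let $\Sigma=-\Sigma$ be a finite set of unit vectors in a Euclidean space, with $|\ip{\sigma}{\sigma'}|\le1-\tau$ whenever $\sigma'\neq\pm\sigma$. There is a strictly convex norm, invariant under all orthogonal maps preserving $\Sigma$, such that
\begin{enumerate}
\item[(a)] $|z|\le\|z\|\le\sqrt{1+\tau^2}\,|z|$ for all $z$, and $\|\sigma\|=1$ for $\sigma\in\Sigma$;
\item[(b)] if $\sigma\in\Sigma$, $y\ne0$ and $\|\sigma-y\|\le1$, then $\ip{\sigma}{y}>|y|/\sqrt{m+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the set of vectors $f$ with $|f|^2\le1+\tau^2$ and $|\ip{f}{\sigma}|\le1$ for all $\sigma\in\Sigma$. Define
\[
\|z\|=\tfrac14|z|+\tfrac34\max_{f\in\Phi}\ip{f}{z}.
\]
This norm has the required invariance, and its Euclidean term makes it strictly convex. Since $\Phi$ contains the Euclidean unit ball, (a) follows.

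For (b), write $y=a\sigma+y'$ with $y'\perp\sigma$. Put $f=\sigma-\tau y'/|y'|$, or $f=\sigma$ if $y'=0$. The hypothesis on $\Sigma$ gives $f\in\Phi$. Therefore
\[
1\ge\|\sigma-y\|\ge\tfrac14(1-a)+\tfrac34(1-a+\tau|y'|),
\]
so $a\ge\frac34\tau|y'|$. As $y\neq0$, we get $a>0$ and $|y'|^2\le\frac89(m+1)a^2$. Thus $|y|^2<(m+2)a^2$.
\end{proof}

\section{Evasion in a Cone of Flags: Proof of Theorem \ref{thm:main}}

Write $n=2m+1$ and $N=n+1$, so that $m=1$ or $m\ge7$. Let $q$ be a prime and let $V=\mathbb{F}_q^N$. The evader will alternate between subspaces of $V$ of dimensions $m$ and $m+2$. When $n=3$, these are the points and planes of a projective $3$-space.

We first choose a norm. Let $E=\{z\in\R^N:\sum z_i=0\}$. For $I\subset\{1,\dots,N\}$, let $\chi_I$ be the orthogonal projection of the indicator vector of $I$ onto $E$. Multiply the usual inner product by $N/(4m)$, so that
\[
\ip{\chi_I}{\chi_J}=\frac{N|I\cap J|-|I||J|}{4m}.
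\]
In particular, $|\chi_I|=\frac12\sqrt{m+2}$ when $|I|$ is $m$ or $m+2$. The set $\Sigma=\{\pm\chi_J:|J|=2\}$ consists of unit vectors. Two different pairs $J,J'$ give the inner product $(m-1)/(2m)$ or $-1/m$. For $m=1$, the vectors are orthogonal or opposite. For $m\ge7$, both numbers have absolute value at most $\frac12\le1-\tau$. So Lemma \ref{lem:spike} supplies a norm $\|\cdot\|$ on $E$ that is invariant under permutations of the coordinates.

Next we build the space. Let $\C$ be the set of formal sums $x=\sum a_U[U]$, where $a_U\ge0$ and the subspaces $U$ with $a_U>0$ form a chain of proper nonzero subspaces of $V$. The empty sum is the \emph{apex} $o$. A \emph{flag} $\F$ is a chain $F_0\subset\dots\subset F_N$ with $\dim F_i=i$. Its \emph{chamber} is the set of points supported on $\F$. An ordered basis $b$ is \emph{adapted} to $\F$ if $F_i=\spn(b_1,\dots,b_i)$ for all $i$.

The \emph{apartment} $A_b$ consists of the points supported on subspaces of the form $U_I=\spn(b_i:i\in I)$. Any two chambers lie in a common apartment \cite[Section 4.3]{AB}, and we may order its basis to be adapted to either one. Define
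\[
\varphi_b:A_b\to E,\qquad \sum a_I[U_I]\mapsto\sum a_I\chi_I.
\]
This is a bijection: the sets $I$ are recovered as the superlevel sets of the coordinates. It takes the chambers of $A_b$ to the cones given by the orderings of the coordinates. For $x,y\in A_b$, put
\[
d(x,y)=\|\varphi_b(x)-\varphi_b(y)\|,\qquad d_0(x,y)=|\varphi_b(x)-\varphi_b(y)|.
\]
These numbers do not depend on $b$. Indeed, add $0$ and $V$ to the chains supporting $x$ and $y$. For $U$ in the first chain and $U'$ in the second, exactly $\dim(U\cap U')$ basis vectors lie in both. By inclusion-exclusion, these dimensions determine how many basis vectors have each pattern of membership in the two chains. So they determine the pair $(\varphi_b(x),\varphi_b(y))$ up to a simultaneous permutation of coordinates.

A \emph{straight segment} is the preimage of a line segment under some $\varphi_b$. Cutting it where two coordinates change order divides it into finitely many pieces, each lying in a chamber.

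For a flag $\F$, let $I(U)=\{i:U\cap F_i\ne U\cap F_{i-1}\}$ and define
\[
\rho_\F:\C\to E,\qquad \sum a_U[U]\mapsto\sum a_U\chi_{I(U)}.
\]
If $b$ is adapted to $\F$, then $I(U_I)=I$, so $\rho_\F=\varphi_b$ on $A_b$.

\begin{lemma}\label{lem:retract}
We have $\|\rho_\F(x)-\rho_\F(y)\|\le d(x,y)$, with equality if $x$ lies in the chamber of $\F$. The same holds for $|\cdot|$ and $d_0$.
\end{lemma}

\begin{proof}
Equality holds whenever $x,y\in A_b$ for some $b$ adapted to $\F$. Such a basis exists if $x$ lies in the chamber of $\F$, and also if $x$ and $y$ share a chamber. In general, divide a straight segment from $x$ to $y$ into pieces that lie in chambers. The lengths of the pieces add up to $d(x,y)$, so the triangle inequality in $E$ gives the result.
\end{proof}

\begin{lemma}\label{lem:metric}
Both $d$ and $d_0$ are uniquely geodesic metrics on $\C$, and their geodesics are the straight segments. The metric $d$ is Busemann and $d_0$ is CAT(0).
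\end{lemma}

\begin{proof}
Given $x,y,z$, take $\rho=\rho_\F$ with $x$ in the chamber of $\F$. Then
\[
d(x,z)=\|\rho(x)-\rho(z)\|\le d(x,y)+d(y,z).
\]
So $d$ is a metric, and straight segments are geodesics.

Suppose that $d(x,z)=t\,d(x,y)$ and $d(z,y)=(1-t)d(x,y)$. Let $w$ be the point with the same distances on a straight segment from $x$ to $y$, in an apartment $A_b$. Order $b$ so that it is adapted to a flag $\F$ whose chamber contains $w$, and let $\rho=\rho_\F$. By Lemma \ref{lem:retract}, $\rho(z)$ is within $t\,d(x,y)$ of $\varphi_b(x)$ and within $(1-t)d(x,y)$ of $\varphi_b(y)$. Strict convexity forces $\rho(z)=\rho(w)$, and hence $d(w,z)=0$. So geodesics are unique. The same arguments apply to $d_0$.

For the Busemann property, divide $[y,z]$ at points $y=y_0,y_1,\dots,y_s=z$ so that consecutive points share a chamber. Then $x,y_i,y_{i+1}$ share an apartment, so the midpoints of $[x,y_i]$ and $[x,y_{i+1}]$ are at distance exactly $d(y_i,y_{i+1})/2$. Summing over $i$ gives the required inequality.

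Finally, let $w$ be the midpoint of $[x,y]$, choose $\rho$ as in the uniqueness argument, and let $z$ be arbitrary. The Euclidean points $\rho(x),\rho(y),\rho(z),\rho(w)$ satisfy \eqref{eq:cn} with equality. The map $\rho$ preserves $d_0(x,y)$ and $d_0(z,w)$, and does not increase the other two distances. So $d_0$ satisfies \eqref{eq:cn}.
\end{proof}

Call $[U]$ a \emph{station} when $\dim U$ is $m$ or $m+2$. Two stations are \emph{neighbors} when one subspace properly contains the other. In a common apartment, neighbors differ by a vector of $\Sigma$, so they are at distance $1$. The next lemma is the heart of the construction. It holds no matter how close the pursuer is to the evader.

\begin{lemma}[Covering Lemma]\label{lem:cover}
Let $e$ be a station. In the metric $d$, a pursuer at any point $p\neq e$ covers less than a fraction $2/q$ of the neighbors of $e$.
\end{lemma}

\begin{proof}
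The map $U\mapsto U^\perp$, for the standard bilinear form on $V$, induces an isometry of $\C$. Indeed, it takes $A_b$ to the apartment of the dual basis, and replaces each $\chi_I$ by $\chi_{I^c}=-\chi_I$. It exchanges the two kinds of stations, so we may assume that $e=[U]$ with $\dim U=m$.

Take an apartment $A_b$ containing $p$ and $e$, and put $y=\varphi_b(p)-\varphi_b(e)\ne0$. Order $b$ so that $U=\spn(b_1,\dots,b_m)$ and $y_{m+1}\ge\dots\ge y_N$. Let $\sigma=\chi_{\{N-1,N\}}$ and $L=\{m+1,\dots,N\}$. The last two coordinates of $y$ are the smallest of the $m+2$ coordinates indexed by $L$, so
\[
\ip{\sigma}{y}\le\frac{2}{m+2}\ip{\chi_L}{y}\le\frac{2}{m+2}|\chi_L||y|=\frac{|y|}{\sqrt{m+2}}.
\]
Lemma \ref{lem:spike}(b) gives $\|\sigma-y\|>1$.

Let $\F$ be the flag to which $b$ is adapted. If a neighbor $[U']$ satisfies $U'\cap F_{N-2}=U$, then $I(U')=\{1,\dots,m,N-1,N\}$. By Lemma \ref{lem:retract},
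\[
d(p,[U'])\ge\|\rho_\F([U'])-\rho_\F(p)\|=\|\sigma-y\|>1.
\]
Thus $p$ can cover $[U']$ only if the $2$-dimensional space $U'/U$ shares a line with the $m$-dimensional space $F_{N-2}/U$. Both lie in $V/U$, which has dimension $m+2$. For a uniformly random neighbor, the expected number of shared lines is
\[
(q+1)\,\frac{q^m-1}{q^{m+2}-1}<\frac{q+1}{q^2}<\frac2q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a prime $q>2k$, and let
\[
\D=\{x\in\C: d_0(o,x)\le\tfrac12\sqrt{m+2}\}.
\]
This ball is convex for $d_0$, and therefore for $d$. Its intersection with each of the finitely many chambers is isometric to a convex body in $E$, so $\D$ is compact and $n$-dimensional. Lemmas \ref{lem:metric} and \ref{lem:spike}(a) give the curvature conditions and (a), since $\tau^2=4/(n+1)$. For $n=3$, the $d$-diameter is at most $\sqrt2\cdot\sqrt3<3$.

All stations lie in $\D$. By the Covering Lemma, any station that is not occupied by one of the $k$ pursuers has an uncovered neighbor. There are more than $k$ stations, so the evader can start at an uncovered one. After the pursuers move, his station is still unoccupied, and he steps to an uncovered neighbor. He repeats this forever.
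\end{proof}

In Mohar's game, the evader chooses all starting positions and a sequence of step lengths $s_1,s_2,\dots$ with $\sum s_t=\infty$. In turn $t$, first the evader and then the pursuers move a distance of at most $s_t$.

\begin{corollary}\label{cor:wedge}
There is a compact geodesic space of topological dimension three in which, under Mohar's rules, one pursuer can come arbitrarily close to the evader but no finite team can force capture.
\end{corollary}

\begin{proof}
For each $k$, scale the three-dimensional space of Theorem \ref{thm:main} by $1/k$, and glue all of these pieces at their apexes. The result is compact and geodesic. It has dimension three by the countable sum theorem for closed sets. Against $k$ pursuers, the evader chooses $s_t=1/k$ and plays in the $k$th piece, treating any pursuer outside it as if she were at the apex.

For the other claim, note that multiplying all coefficients by $\lambda\in[0,1]$ multiplies distances by $\lambda$, and that every point is within distance $2$ of the apex. A single pursuer first walks to the apex, which is $\lambda e$ for $\lambda=0$. Suppose that she is at $\lambda e$ and that the evader moves to $e'$ in turn $t$. She can then reach $\lambda'e'$, where $\lambda'=\lambda+(1-\lambda)\min(1,s_t/2)$. Since $\sum s_t=\infty$, the factor $\lambda$ tends to $1$.
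\end{proof}

\section{Shadow Boundaries and Tracks}

In this section, $X$ is a smooth and strictly convex normed space of dimension $n$. We develop one criterion for the evader and one for the pursuers.

The \emph{shadow boundary} of a subspace $W$ is the set $S(W)$ of unit vectors $v$ for which $f_v$ vanishes on $W$. In Euclidean space, it is the unit sphere of $W^\perp$. In other spaces it need not lie in any hyperplane.

\begin{lemma}[Evasion Lemma]\label{lem:evade}
Let $1\le k<n$. If $S(W)$ spans $X$ for every $k$-dimensional subspace $W$, then the evader escapes $k$ pursuers in every sufficiently large ball.
\end{lemma}

\begin{proof}
Fix a Euclidean norm with $|\cdot|\le\|\cdot\|$. Since $v\mapsto f_v$ is a homeomorphism, the compact set $S(W)$ depends continuously on $W$. It is symmetric and spans $X$. By compactness, there is $\delta>0$ such that for every $W$ and every $z\in X$, some $v\in S(W)$ satisfies $\ip{z}{v}\le-\delta|z|$.

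Suppose that the evader is at $e$, is uncaptured, and must move. He chooses $W$ containing all of the vectors $e-p_i$. He then steps to $e+v$, where $v\in S(W)$ and $\ip{e}{v}\le-\delta|e|$. We have $f_v(e+v-p_i)=1$ and $e+v-p_i\ne v$, so $\|e+v-p_i\|>1$ by \eqref{eq:strict}. Hence his new position is uncovered. Furthermore,
\[
|e+v|^2\le|e|^2-2\delta|e|+1,
\]
so $|e|$ does not increase once it is at least $1/(2\delta)$. Thus for $r\ge1+1/(2\delta)$, he never leaves the Euclidean ball of radius $r$ if he starts in it. Take $r$ so large that this ball contains $k+1$ points at mutual distances greater than $2$. One of them is an uncovered starting point.
\end{proof}

The criterion for the pursuers describes the limit of the game as their lag behind the evader tends to zero. Let $K\subset X$ be compact and convex. An \emph{arrow} is a pair $(x,v)$ with $\|v\|=1$ whose \emph{tail} $x$ and \emph{head} $x+v$ lie in $K$.

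\begin{definition}\label{def:track}
A \emph{$k$-track} in $K$ is a nonempty compact set $Z$ of arrows with the following property. Suppose that $(x,v)\in Z$ has head $e$, and that $c_1,\dots,c_k\in K$ satisfy $f_v(e-c_i)>0$ for all $i$. Then $Z$ contains an arrow $(e,v')$ with $f_{v'}(e-c_i)\ge0$ for all $i$. We call $(e,v')$ a \emph{reply} to $c_1,\dots,c_k$.
\end{definition}

Informally, pursuer $i$ stops just short of $e$, on the segment from $e$ to $c_i$. The first inequality says that she can get there. The second says that she does not cover the evader's next position.

\begin{lemma}[Track Lemma]\label{lem:track}
If $K$ contains no $k$-track, then there is a number $T$ such that $k$ pursuers can capture the evader in $K$ within $T$ turns.
\end{lemma}

\begin{proof}
We assume that there is no such $T$ and construct a track. Let $\Omega_T$ be the set of states $(p_1,\dots,p_k;e)$, with the pursuers to move, from which they cannot force capture within $T$ turns. These sets decrease with $T$. In a state of $\Omega_T$ with $T\ge1$, the evader is uncovered. If $T\ge2$, he can answer every pursuer move so as to reach $\Omega_{T-1}$. Put $\Omega=\bigcap_T\overline{\Omega_T}$. Let $Z$ be the set of arrows $(x,v)$ with $(x,\dots,x;x+v)\in\Omega$. This set is compact.

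First we show that $Z$ is nonempty. Fix $c\in K$, let $\Delta=\max(1,\diam K)$, and let $\lambda_t=1-(1-1/\Delta)^t$. Write $e^t$ for the evader's position after turn $t$. Let all pursuers start at $c$ and move in turn $t$ to
\[
p^t=c+\lambda_t(e^{t-1}-c).
\]
This is legal, since $\|p^t-p^{t-1}\|\le\lambda_{t-1}+(\lambda_t-\lambda_{t-1})\Delta=1$. By assumption, for each $T$ the evader can start so that the state is in $\Omega_{2T}$. He can then play so that the state after $T$ turns is in $\Omega_T$. This state satisfies
\[
1<\|e^T-p^T\|\le1+(1-\lambda_T)\Delta.
\]
Any limit point of these states as $T\to\infty$ gives an arrow of $Z$.

Now let $(x,v)$, $e$ and $c_i$ be as in Definition \ref{def:track}. Put $r_i=e-t(e-c_i)$. For small $t>0$, we have $r_i\in K$ and
\[
\|r_i-x\|=\|v-t(e-c_i)\|<1,
\]
because $f_v(e-c_i)>0$. Fix such a $t$, and take states in $\Omega_T$ that converge to $(x,\dots,x;e)$ as $T\to\infty$. For large $T$, the pursuers may move from these states to $r_1,\dots,r_k$, and the evader has an answer in $\Omega_{T-1}$. A limit point of his answers is a point $y_t$ with
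\[
(r_1,\dots,r_k;y_t)\in\Omega,\qquad \|y_t-e\|\le1\le\|y_t-r_i\|.
\]
The functional $g_i=f_{y_t-r_i}$ satisfies $g_i(y_t-r_i)\ge1\ge g_i(y_t-e)$. Subtracting gives $g_i(e-c_i)\ge0$.

Finally, let $t\to0$ along a sequence for which $y_t$ converges to a point $e+v'$. Then $\|v'\|=1$ and $(e,v')\in Z$. Each $g_i$ tends to $f_{v'}$, so $(e,v')$ is a reply.
\end{proof}

We will rule out tracks by looking at an extreme head. For this, we need control of the tails as well.

\begin{lemma}\label{lem:prune}
Every $k$-track contains a $k$-track in which every tail is also a head.
\end{lemma}

\begin{proof}
Let $Z_0$ be the given track. Let $Z_{j+1}$ consist of the arrows of $Z_j$ whose tails are heads of arrows of $Z_j$. This set is compact and contains all replies in $Z_j$. It is nonempty, because any $(x,v)\in Z_j$ has a reply to $c_1=\dots=c_k=x$. So each $Z_j$ is a track, and $Z_\infty=\bigcap_j Z_j$ is nonempty and compact.

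Fix an arrow of $Z_\infty$ and points $c_i$ as in Definition \ref{def:track}. The replies in $Z_j$ form a decreasing sequence of nonempty compact sets, so there is a reply in $Z_\infty$. The same argument applies to the arrows whose head is the tail of the fixed arrow.
\end{proof}

\section{Pursuit in Normed Spaces: Proofs of Theorems \ref{thm:basis} and \ref{thm:generic}}

We begin with the two pursuer results.

\begin{lemma}\label{lem:one}
Let $X$ be smooth and strictly convex, with a monotone basis $b_1,\dots,b_n$. Then no ball $B$ of $X$ contains a $1$-track.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ there are no arrows. For $n\ge1$, put $b=b_n$ and $H=\spn(b_1,\dots,b_{n-1})$, and write $x=Px+h(x)b$ with $Px\in H$. Then $\|P\|\le1$. We claim that for every unit vector $v$,
\begin{equation}\label{eq:sign1}
\operatorname{sign}f_v(b)=\operatorname{sign}h(v).
\end{equation}
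If $h(v)=0$, then $\|v+tb\|\ge\|v\|$ for all $t$, so $f_v(b)=0$. Otherwise $Pv\ne v$, and \eqref{eq:strict} gives $h(v)f_v(b)=1-f_v(Pv)>0$.

Suppose that $Z$ is a $1$-track in $B$. By Lemma \ref{lem:prune}, we may assume that every tail is a head. If all heads lie in $H$, then $Z$ is a $1$-track in the ball $B\cap H$ of $H$, contrary to the induction hypothesis. So after replacing $b$ by $-b$ if necessary, the maximum $M$ of $h$ over all heads is positive. We will show that the compact set
\[
Z'=\{(Px,v):(x,v)\in Z,\ h(x)=M,\ h(v)=0\}
\]
is a $1$-track in $B\cap H$, which is again a contradiction.

Take $(x,v)\in Z$ whose head $e$ has $h(e)=M$. Since $x$ is a head, $h(v)\ge0$. If $h(v)=0$, then $(Px,v)\in Z'$. If $h(v)>0$, then $f_v(e-Pe)=Mf_v(b)>0$, so there is a reply $(e,v')$ to the point $Pe\in B$. It has $h(v')\ge0$ by \eqref{eq:sign1}, and $h(v')\le0$ by the choice of $M$. In both cases, $Z'$ is nonempty.

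Next, let $(x,v)\in Z$ satisfy $h(x)=M$ and $h(v)=0$, and put $e=x+v$. Let $c\in B\cap H$ be such that $u=Pe-c$ has $f_v(u)>0$. For $0<\delta<1$, the point $c_\delta=(1-\delta)Pe+\delta c$ lies in $B$, and $e-c_\delta=Mb+\delta u$. Since $f_v(e-c_\delta)=\delta f_v(u)>0$, there is a reply $(e,v_\delta)\in Z$ with
\[
Mf_{v_\delta}(b)+\delta f_{v_\delta}(u)\ge0.
\]
The choice of $M$ and \eqref{eq:sign1} give $f_{v_\delta}(b)\le0$. Therefore
\[
f_{v_\delta}(u)\ge0\qquad\text{and}\qquad -\delta\|u\|/M\le f_{v_\delta}(b)\le0.
\]
As $\delta\to0$, we obtain a limit arrow $(e,v')\in Z$ with $f_{v'}(u)\ge0$ and $f_{v'}(b)=0$. Then $h(v')=0$ by \eqref{eq:sign1}, so $(Pe,v')\in Z'$ is a reply to $c$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $X$ be smooth and strictly convex, of dimension $n\ge2$. Then no ball $B$ of $X$ contains an $(n-1)$-track.
\end{lemma}

\begin{proof}
Suppose that $Z$ is such a track, in which every tail is a head. Choose $(x,v)\in Z$ whose head $e$ has maximum norm. Then $e\neq0$, and we put $\nu=f_e$. By \eqref{eq:strict}, $\nu$ is strictly smaller at every other head than at $e$. Hence $\nu(v)>0$, while $\nu(v')<0$ for every $(e,v')\in Z$.

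Let $W$ be an $(n-2)$-dimensional subspace of $\ker\nu\cap\ker f_v$, so that $v\in S(W)$. Minimizing the norm over a nonzero coset of $W$ in $\ker\nu$ and then rescaling gives a vector $a\in S(W)$ with $\nu(a)=0$. The functionals $f_a$ and $\nu$ are independent, so they form a basis of the annihilator of $W$. Choose $w$ with $f_a(w)=0$ and $\nu(w)=1$.

For $y\in S(W)$, we have $f_y=f_y(a)f_a+f_y(w)\nu$. Evaluating at $y$ gives
\[
f_y(w)\,\nu(y)=1-f_y(a)f_a(y).
\]
By \eqref{eq:strict}, the right side is positive unless $y=\pm a$, in which case $f_y(w)=\nu(y)=0$. Thus
\begin{equation}\label{eq:sign2}
\operatorname{sign}f_y(w)=\operatorname{sign}\nu(y)\qquad\text{for all }y\in S(W).
\end{equation}
In particular, $f_v(w)>0$.

Choose vectors $u_1,\dots,u_{n-1}$ that span $W$ and sum to zero. For $\delta>0$, both $\nu$ and $f_v$ are positive on each $u_i+\delta w$. So for small $t>0$, the points $c_i=e-t(u_i+\delta w)$ lie in $B$ and satisfy $f_v(e-c_i)>0$. A reply $(e,v_\delta)$ has
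\[
f_{v_\delta}(u_i)+\delta f_{v_\delta}(w)\ge0\qquad(1\le i\le n-1).
\]
Adding these inequalities gives $f_{v_\delta}(w)\ge0$. As $\delta\to0$, we obtain a limit arrow $(e,v')\in Z$ with $f_{v'}(w)\ge0$ and $f_{v'}(u_i)\ge0$ for all $i$. The $u_i$ sum to zero, so $f_{v'}$ vanishes on $W$. Now \eqref{eq:sign2} gives $\nu(v')\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:basis}]
If $X$ has a monotone basis, then one pursuer wins in every ball by Lemmas \ref{lem:one} and \ref{lem:track}.

Suppose that it does not. Take a longest chain $X=X_n\supset X_{n-1}\supset\dots\supset X_j$ in which $\dim X_i=i$ and each $X_{i-1}$ is the range of a projection of norm at most $1$ on $X_i$. A chain that reaches dimension $1$ also reaches dimension $0$, and then nonzero vectors from the kernels of its projections form a monotone basis. So $Y=X_j$ has dimension at least $2$, and it has no projection of norm $1$ onto a hyperplane.

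We claim that in $Y$, the shadow boundary of every line $W$ spans $Y$. Suppose instead that it lies in a hyperplane $H$. For any $y\in Y$, the point of least norm in $y+W$ is a multiple of a vector of $S(W)$, so it lies in $H$. Hence $Y=H\oplus W$, and the projection onto $H$ along $W$ does not increase norms. This contradicts the choice of $Y$.

By the Evasion Lemma, the evader escapes one pursuer in every large ball of $Y$. Composing the projections in the chain gives a projection $Q:X\to Y$ of norm $1$. In the ball of $X$ with the same radius, the evader stays in $Y$ and plays against $Qp$, whose moves are legal. After each of his moves, $\|e-p\|\ge\|e-Qp\|>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Lemmas \ref{lem:many} and \ref{lem:track} show that $n-1$ pursuers win in every ball.

Call a smooth and strictly convex norm \emph{exceptional} if $S(W)$ lies in a hyperplane $\ker\nu$ for some $W$ of dimension $n-2$. By the Evasion Lemma, it suffices to show that the exceptional norms form a closed set with dense complement. Let $\Pi$ be the annihilator of $W$, a plane in the dual space. The derivative of the dual norm $\|\cdot\|_*$ at $f_v$ is $v$. So $S(W)\subset\ker\nu$ if and only if the directional derivative $\partial_\nu\|\cdot\|_*$ vanishes on $\Pi\setminus\{0\}$. By convexity, this is equivalent to
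\[
\|f+t\nu\|_*\ge\|f\|_*\qquad\text{for all }f\in\Pi,\ t\in\R.
\]
The pairs $(\Pi,\R\nu)$ form a compact manifold $\mathcal M$ of dimension $2(n-2)+(n-1)=3n-5$. The displayed condition passes to limits, so the exceptional set is closed.

For density, we approximate a given dual norm. It is close to $\max_j|f(x_j)|$ for a suitable finite set of vectors $x_j$. It is therefore close to $G_0^{1/\ell}$, where
\[
G_0(f)=\sum_j f(x_j)^\ell+\eta|f|^\ell,
\]
the integer $\ell\ge3n$ is even and large, and $\eta>0$ is small. Let $\mathcal P$ be the space of homogeneous polynomials of degree $\ell$. Away from the origin, $G_0$ is positive and has positive definite Hessian. The same holds for every $G\in\mathcal P$ near $G_0$. For such $G$, the function $G^{1/\ell}$ is a smooth and strictly convex norm, so it is the dual of one. That norm is exceptional exactly when $(\partial_\nu G)|_\Pi=0$ for some pair in $\mathcal M$.

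For a fixed pair, the linear map $G\mapsto(\partial_\nu G)|_\Pi$ is onto the space of homogeneous polynomials of degree $\ell-1$ on $\Pi$, which has dimension $\ell$. The kernels of these maps therefore form a vector bundle over $\mathcal M$, whose total space has dimension
\[
(3n-5)+\dim\mathcal P-\ell<\dim\mathcal P.
\]
Its image under the smooth projection to $\mathcal P$ has measure zero. So almost every $G$ near $G_0$ gives a norm that is not exceptional.
\end{proof}

Finally, we show that both theorems need smoothness.

\begin{proposition}\label{prop:corners}
(a) There is a strictly convex norm on $\R^3$ with a monotone basis for which the evader escapes one pursuer in all large balls.

(b) Let $M=\lfloor\exp(n/256)\rfloor$. There is a strictly convex norm on $\R^n$ for which the evader escapes any team of fewer than $M/6$ pursuers in all large balls.
\end{proposition}

\begin{proof}
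In both parts we apply Lemma \ref{lem:spike} to a set $\Sigma=\{\pm\sigma_j\}$, and the evader stays on the subset sums of the $\sigma_j$. For each $j$, he has a unit step that adds or removes $\sigma_j$. As in the proof of Theorem \ref{thm:main}, it suffices to show that the pursuers cannot cover all of these steps from an unoccupied point $e$. Put $y=p-e\ne0$ for a pursuer $p$.

For (a), take the standard basis and $m=1$. The norm is invariant under sign changes, so this basis is monotone. If $p$ covered all three steps, then each coordinate of $y$ would exceed $|y|/\sqrt3$ in absolute value, which is impossible.

For (b), choose $M$ independent uniform vectors from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a given pair has $|\ip{\sigma_i}{\sigma_j}|>1/8$ with probability at most $2\exp(-n/128)$. So for some choice no pair does. Take $m=2$, for which $1-\tau>1/8$. If $p$ covers $s\ge1$ steps, then their sum $z$ satisfies $\ip{z}{y}>s|y|/2$. Hence
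\[
s^2/4<|z|^2\le s+s(s-1)/8,
\]
and so $s\le6$.
\end{proof}

\section{Conclusion}

Busemann convexity lets one pursuer come arbitrarily close to the evader, but it places no bound on the number of pursuers needed for colocation, even in dimension three. Among finite-dimensional smooth and strictly convex normed spaces, one pursuer wins in all balls exactly when there is a monotone basis.

Several questions remain. We have not decided whether one pursuer wins in every compact two-dimensional Busemann space, which would make the dimension in Theorem \ref{thm:main} optimal. Our pursuer results concern balls, and other convex bodies may behave differently. Finally, it would be interesting to find the capture time in a ball of $\ell_p^3$, and to learn whether it is quadratic in the diameter, as it is for $p=2$.

\end{document}
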